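\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\pc}{\mathrm{PC}}
\newcommand{\rr}{\mathrm{RR}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Identifying the Probability of Causation in\\ Continuous-Time Mediation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Knowledge of finitely many variables that mediate between an exposure and an outcome typically gives only bounds for the probability of causation. We show that it can be identified when the mediators follow a diffusion with smooth coefficients. We make the usual assumptions: no direct effect, no confounding, and potential responses that exist simultaneously. The last of these costs nothing for finitely many variables. In continuous time, we prove, it prevents any mediator from altering the noise in another, even if an arbitrary null set of trajectories is discarded. Individual monotonicity then follows from sign conditions that can be checked by experiment. If the responses to clamping all the mediators exist simultaneously, the noise must be additive. The data then either refute the existence of these responses or determine their joint distribution, and an individual's counterfactual trajectory can be computed from her actual one. We also give a quantitative version, with a sharp exponent, for long finite chains.
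\end{abstract}

\noindent Keywords: Causes of effects, Diffusion, Mediation analysis, Potential responses, Probability of causation

\section{Introduction}

Ann took a drug and died. A trial can tell us how often such deaths occur with and without the drug, which is a matter of the effects of causes. A court needs to know whether this particular death was due to the drug, which is a matter of the cause of an effect.

Let $X$ be the binary exposure and $Y$ the binary outcome. In the standard formulation Ann carries two potential responses $Y(0)$ and $Y(1)$, and her exposure selects the one we see. The \emph{probability of causation} \cite{pearl} is
\[
\pc=\Pr\{Y(0)=0\mid X=1,\ Y(1)=1\}.
\]
We suppose throughout that Ann is exchangeable with the subjects of the available experiments, that her exposure is independent of her potential responses, and that sampling error is negligible. A trial then supplies $p_x=\Pr\{Y(x)=1\}$, where we take $p_1>0$, and the risk ratio $\rr=p_1/p_0$. It does not supply the dependence between $Y(0)$ and $Y(1)$. With the figures used by Dawid, Murtas and Musio \cite{dmm},
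\begin{equation}\label{eq:data}
p_1=0.30,\qquad p_0=0.12,
\end{equation}
$\pc$ can be anything from $0.60$ to $1$.

Those authors showed that a mediator between $X$ and $Y$ can shorten this interval. Could knowledge of the whole mechanism, followed from moment to moment, reduce it to a point? Their analysis rests on three assumptions. The mediator transmits the entire effect, successive links are unconfounded, and each individual possesses all her potential responses at once. The third has been criticized as metaphysical \cite{dawid00}, but is not usually thought to have any statistical content.

In this paper we show that, for mediators that fluctuate continuously, the third assumption is testable and can identify $\pc$. The reason is as follows. Suppose the level of one mediator changes which random shocks reach another. Then some trajectories of the first are so well synchronized with Ann's shocks that her response to them oscillates infinitely often in finite time. These trajectories cannot be dismissed as artificial, since they can be given exactly the distribution seen in the population. So if Ann has a response to the trajectories that people actually follow, her shocks cannot depend on which of them she follows.

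Section~\ref{sec:finite} reviews the case of finitely many mediators, and \S\ref{sec:model} sets up the continuous-time problem. The main theorem is proved in \S\ref{sec:rigid} and used in \S\ref{sec:ident} to identify $\pc$. Section~\ref{sec:chain} treats long finite chains, and \S\ref{sec:disc} discusses the limits of the results.

\section{Starting Point: Finitely Many Mediators}\label{sec:finite}

From $p_0$ and $p_1$ alone the best possible bounds are \cite{tp}
\begin{equation}\label{eq:simple}
\max\{0,\,1-1/\rr\}\ \le\ \pc\ \le\ \min\{1,\,(1-p_0)/p_1\}.
\end{equation}
A pre-treatment covariate can improve both of them, because it takes the same value whether or not Ann is exposed. A mediator need not. A binary complete mediator that is unobserved for Ann improves only the upper bound; the example in \cite{dmm} gives $0.60\le\pc\le0.76$.

Dawid, Humphreys and Musio \cite{dhm} solved the problem for binary chains of any length. Certain degenerate chains identify $\pc$. But the interval does not in general shrink to a point as a homogeneous chain is refined, and no observations on Ann can raise the lower bound above $1-p_0$. Bounds for other finite diagrams and for multivalued variables are given in \cite{mlp,sll}, and bounds given an individual's complete record in \cite{zs}.

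A single value is usually obtained by assuming something about the dependence between potential responses. Monotonicity, $Y(0)\le Y(1)$, gives $\pc=1-1/\rr$ \cite{pearl}. An additive noise model allows an individual's noise to be recovered and reused under another exposure. In finite systems such assumptions are choices that the experimental distributions leave open \cite{delara}, while the mere existence of potential responses places no restriction on the data \cite{gr}.

\section{Mediation in Continuous Time}\label{sec:model}

\subsection{The model}

Let $M_t=(M^1_t,\dots,M^d_t)$ be the mediators at time $t\in[0,1]$. Exposure $x$ sets the initial state to a known value $m_x$, after which
\begin{equation}\label{eq:model}
dM_t(x)=b\{t,M_t(x)\}\,dt+\sigma\{t,M_t(x)\}\,dW_t .
\end{equation}
Here $W=(W^1,W^2,\dots)$ is a finite or countable sequence of independent Brownian motions, independent of $X$. It represents the individual, and is the same under all interventions. The outcome is $Y(x)=g\{M(x)\}$ for a known measurable indicator $g$ of the trajectory, for example that some mediator reaches a fatal level.

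This is the continuous counterpart of an unconfounded chain with no direct effect. The past acts on the future only through the present state, and the mechanisms acting in disjoint periods are independent. Conversely, sufficiently regular flows of random maps with these properties and with continuous paths have the form \eqref{eq:model} \cite[Chapter~4]{kunita}. We take \eqref{eq:model} as the definition of a \emph{model}.

All stochastic differential equations below are assumed \emph{regular}: the drift is Lipschitz, and the noise coefficient is bounded and has a bounded Lipschitz derivative. These conditions apply jointly in all arguments, with the Hilbert--Schmidt norm for matrices. We also assume that $a=\sigma\sigma^{\top}$ is uniformly positive definite.

Experiments that set the state and then release it reveal $b$ and $a$, which we regard as the data. Their distributions depend on $\sigma$ only through $a$, as do those of the other experiments considered below; compare \cite{hs}. However, the joint distribution of $M(0)$ and $M(1)$ involves $\sigma(t,m)\sigma(t,m')^{\top}$ for $m\ne m'$, which none of these experiments measures.

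\subsection{Example}\label{sec:ex}

Consider the pathway $X\to M^1\to M^2\to Y$, with $m_x=(hx,0)$, $Y=1\{M^2_1>c\}$ and
\[
dM^1_t=dW^1_t,\qquad
dM^2_t=0.1\,M^1_t\,dt+\cos(\phi M^1_t/h)\,dW^2_t+\sin(\phi M^1_t/h)\,dW^3_t .
\]
The matrix $a$ is the identity, so the data are the same for every $\phi$. Conditioning on $W^1$ shows that $M^2_1(0)$ and $M^2_1(1)$ are jointly normal, with means $0$ and $0.1h$, variance $301/300$ and correlation $(300\cos\phi+1)/301$. Choose $h\approx6.52$ and $c\approx1.18$ to match \eqref{eq:data}. As $\phi$ runs from $0$ to $\pi$, $\pc$ runs from $0.60$ to more than $0.999$.

Recording this process at finitely many times gives an unconfounded chain of complete mediators. So no finite number of measurements improves materially on \eqref{eq:simple}.

\subsection{Simultaneous existence}

In \cite{dmm} an individual has a potential response to each value of the mediator. That value is now a continuous path $u$. The response $R(u)$ of some other quantity to this path solves an equation
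\begin{equation}\label{eq:resp}
dR_t=\beta(t,u_t,R_t)\,dt+\gamma(t,u_t,R_t)\,dW_t,\qquad R_0=r_0 .
\end{equation}
This defines $R(u)$ only outside a null set of individuals that depends on $u$, and there are uncountably many $u$. It therefore does not yet give any individual a response function. We ask for one, while allowing null sets of individuals and of paths to be discarded in advance.

\begin{definition}\label{def:sim}
Let $\mu$ be a distribution on continuous paths. The responses $R(u)$ \emph{exist simultaneously over $\mu$} if there are Borel sets $\mathcal W$ and $\mathcal U$, with $\Pr(W\in\mathcal W)=\mu(\mathcal U)=1$, and Borel functions $\rho_t$ on $\mathcal W\times\mathcal U$ such that
\begin{enumerate}
\item[(a)] for each $t$ and each $u\in\mathcal U$, $\rho_t(W,u)=R_t(u)$ almost surely;
\item[(b)] $\rho_t(w,u)=\rho_t(w,u')$ whenever $u$ and $u'$ agree on $[0,t]$;
\item[(c)] each trajectory $t\mapsto\rho_t(w,u)$ has finite left limits.
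\end{enumerate}
\end{definition}

Condition (b) says that the future does not affect the past, and (c) is weaker than continuity in time. Nothing is required about continuity or monotonicity in $u$.

Take $\mu$ to be the distribution of mediator trajectories among the unexposed. Two kinds of response are of interest. The first is the trajectory $M^i(u)$ of mediator $i$, started at $m_0^i$, when each other mediator $j$ is made to follow $u^j$. This is the direct analogue of $Y(m)$ in \cite{dmm}.

\medskip\noindent\textbf{Assumption E.} For each $i$, the responses $M^i(u)$ exist simultaneously over $\mu$.\medskip

For the second, hold all the mediators on the path $u$ and add up the changes that the system attempts to make:
\[
N_t(u)=\int_0^t b(s,u_s)\,ds+\int_0^t\sigma(s,u_s)\,dW_s .
\]
This is what a clamp experiment records, since the experimenter must supply the amount $u_t-u_0-N_t(u)$. In a finite chain it is simply a sum of one-step potential changes.

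\medskip\noindent\textbf{Assumption E$^*$.} The responses $N(u)$ exist simultaneously over $\mu$.\medskip

Boeken and Mooij \cite{bm24} define dynamic structural causal models by maps that satisfy (b) and (c) for all inputs. They note that the solution maps of stochastic differential equations are only known to have the desired properties outside null sets that depend on the input, and in \cite{bm26} they work with that weaker notion. We now show what the stronger notion entails.

\section{Rigidity of the Noise}\label{sec:rigid}

Let $\mu$ be the distribution of the solution of any regular equation
\begin{equation}\label{eq:input}
dV_t=\alpha(t,V_t)\,dt+s(t,V_t)\,dB_t,\qquad V_0=v_0,
\end{equation}
with $ss^{\top}$ uniformly positive definite. We may think of $V$ as the trajectory of a second individual, whose noise is $B$.

\begin{theorem}\label{thm:rigid}
Suppose that in \eqref{eq:resp} either $\gamma\gamma^{\top}$ is uniformly positive definite or $\gamma(t,u,r)$ does not depend on $r$. If the responses $R(u)$ exist simultaneously over $\mu$, then $\gamma(t,u,r)$ does not depend on $u$.
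\end{theorem}

We shall use the fact that $(W,V)$ lies in $\mathcal W\times\mathcal U$ under \emph{every} joint distribution with the correct margins. We construct one that is absolutely continuous with respect to independence up to each time before some $t_\infty$. Then (a) and (b) determine the response before $t_\infty$, and we arrange that it has no limit there.

Two ingredients are borrowed. Pairing the Fourier coefficients of two Brownian motions to create a large area is due to Lyons \cite{lyons}, who showed that $\int f\,dg$ has no continuous extension to a Banach space carrying Wiener measure. That rapid oscillations can add a drift to a stochastic equation is also classical \cite{sussmann}. Chevyrev and Ferrucci \cite{cf} prove related non-existence results for local, homogeneous area processes. Theorem~\ref{thm:rigid} differs in that $\mathcal U$ is an arbitrary set of full measure and $\rho$ need have no continuity or homogeneity in the input.

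\begin{lemma}\label{lem:block}
For every real $\kappa$ there is a constant $D_\kappa\ge1$ with the following property. For each $\delta>0$, two scalar Brownian motions $B,W$ on $[0,\delta]$ can be given a joint distribution $Q$ whose density $L$ with respect to the independent distribution $P$ satisfies
\[
\E_P L^2\le D_\kappa^2,\qquad \E_Q\int_0^\delta B_t\,dW_t=\kappa\delta .
\]
\end{lemma}

\begin{proof}
By scaling, take $\delta=1$. Put
\[
\xi_j=\int_0^1\sqrt2\cos(2\pi jt)\,dB_t,\qquad \eta_j=\int_0^1\sqrt2\sin(2\pi jt)\,dW_t .
\]
Under $P$ these are independent standard normal variables. Let $f_r$ be the density of a standard normal pair with correlation $r$ relative to an independent pair, and set $L=\prod_{j=1}^n f_r(\xi_j,\eta_j)$. Since $\E_P(L\mid B)=\E_P(L\mid W)=1$, both margins remain Brownian.

Mehler's formula states that $f_r(x,y)=\sum_{k\ge0}r^kh_k(x)h_k(y)$, where the $h_k$ are the orthonormal Hermite polynomials. Hence $\E_PL^2=(1-r^2)^{-n}$, and the component of $L$ in the second Wiener chaos is $r\sum_j\xi_j\eta_j$. The integral $J=\int_0^1B\,dW$ lies in that chaos, and
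\[
\E_P(\xi_j\eta_jJ)=\int_0^1\E_P(\xi_jB_t)\sqrt2\sin(2\pi jt)\,dt=\frac1{2\pi j}.
\]
So $\E_QJ=(r/2\pi)\sum_{j\le n}1/j$. As the harmonic series diverges, this equals $\kappa$ for some $n$ and some $|r|\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Let $P$ make $B$ and $W$ independent. Write \eqref{eq:input}, together with \eqref{eq:resp} for $u=V$, as one equation for $z_t=(t,V_t,R_t)$:
\[
dz_t=A(z_t)\,dt+\sum_e G_e(z_t)\,d\Xi^e_t,\qquad \Xi=(B,W).
\]
Fix components $B^p$ and $W^q$, let $s_p$ and $\gamma_q$ be the corresponding columns of $s$ and $\gamma$, and define
\[
v(z)=\bigl(0,\ 0,\ (D_u\gamma_q)\,s_p\bigr).
\]
This vector field is bounded and Lipschitz. Let $\Phi_\theta$ be its flow. We shall show that $v=0$. Below, $C$ denotes constants that depend only on the coefficients and the initial values.

\medskip\noindent\emph{Step 1: one block.}
Let $\Psi_\delta(z,\Xi)$ be a Borel version of the solution after time $\delta\le1$ from the state $z$. Under $P$,
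\[
\Psi_\delta(z,\Xi)=z+\delta A(z)+T_1+T_2+T_3,
\]
where
\[
T_1=G(z)\Xi_\delta,\qquad T_2=\sum_{e,f}DG_f(z)G_e(z)\int_0^\delta\Xi^e_t\,d\Xi^f_t,
\]
and
\begin{equation}\label{eq:milstein}
\|T_2\|_{L^4(P)}\le C\delta,\qquad \|T_3\|_{L^2(P)}\le C(1+|z|)\,\delta^{3/2}.
\end{equation}
The first bound is Burkholder's inequality. For the second, let $I_t=\int_0^tG(z_{t'})\,d\Xi_{t'}$. Then $\|I_t\|_4\le C\sqrt t$, while $z_t-z-I_t$ and $I_t-G(z)\Xi_t$ have $L^2$ norms at most $C(1+|z|)t$. By Taylor's formula the same bound holds for $G(z_t)-G(z)-DG(z)G(z)\Xi_t$. It\^o's isometry and the Lipschitz property of $A$ now give \eqref{eq:milstein}.

Next give $(B^p,W^q)$ the distribution of Lemma~\ref{lem:block}, leaving all other components independent, and call the result a \emph{$\kappa$-block}. Each of $B$ and $W$ keeps its distribution, so $T_1$ has mean $0$ and second moment at most $C\delta$.

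The series for $T_2$ converges in $L^2(P)$, hence in $L^1(Q)$. Its term with $(\Xi^e,\Xi^f)=(B^p,W^q)$ has mean $\kappa\delta\,v(z)$. The reversed pair has coefficient $0$, because $s$ does not depend on $r$. Every other pair has the same distribution as under $P$, and contributes mean $0$.

By \eqref{eq:milstein} and the Cauchy--Schwarz inequality,
\[
\E_Q|T_2|^2\le CD_\kappa\delta^2,\qquad \E_Q|T_3|\le CD_\kappa(1+|z|)\delta^{3/2}.
\]
Provided $D_\kappa\sqrt\delta\le1$, we can therefore write
\begin{equation}\label{eq:step}
\Psi_\delta(z,\Xi)=z+\kappa\delta\,v(z)+\zeta+\zeta',
\end{equation}
where $\E_Q\zeta=0$, $\E_Q|\zeta|^2\le C\delta$ and $\E_Q|\zeta'|\le C(1+|z|)\delta$. Note that $C$ does not depend on $\kappa$.

\medskip\noindent\emph{Step 2: a fixed displacement in a short time.}
Let $|\theta|\le1$ and $0<h\le1$, and put $\kappa=\theta/h$. Choose $n$ so large that $1/n\le\sqrt h$ and that $\delta=h/n$ satisfies $D_\kappa\sqrt\delta\le1$. Apply $n$ independent $\kappa$-blocks in succession to an independent integrable state $z^{(0)}$, obtaining $z^{(1)},\dots,z^{(n)}$. We claim that
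\begin{equation}\label{eq:move}
\E|z^{(n)}-\Phi_\theta(z^{(0)})|\le C\sqrt h\,(1+\E|z^{(0)}|).
\end{equation}
The points $\bar z^{(i)}=\Phi_{i\theta/n}(z^{(0)})$ satisfy $|\bar z^{(i)}|\le|z^{(0)}|+C$ and
\[
\bar z^{(i+1)}=\bar z^{(i)}+(\theta/n)\,v(\bar z^{(i)})+O(n^{-2}).
\]
Subtract this from \eqref{eq:step}, noting that $\kappa\delta=\theta/n$, and sum. The terms $\zeta$ are martingale differences, so their partial sums have mean norm at most $C\sqrt h$. With $d_i=\E|z^{(i)}-\bar z^{(i)}|$ we obtain
\[
d_i\le\frac Cn\sum_{j<i}d_j+C\sqrt h+\frac{Ch}n\sum_{j<i}\bigl(1+\E|z^{(0)}|+d_j\bigr)+\frac Cn ,
\]
and Gronwall's inequality gives \eqref{eq:move}.

\medskip\noindent\emph{Step 3: infinitely many round trips.}
Fix $t_0\in(0,1)$, $\theta\in(0,1]$ and $0<\epsilon<(1-t_0)/2$. Put $t_{j+1}=t_j+\epsilon4^{-j}$, so that $t_j\uparrow t_\infty<1$. Define a joint distribution $Q$ for $(B,W)$ on $[0,1]$ as follows. On $[t_j,t_{j+1}]$ use the blocks of Step~2, with $(-1)^j\theta$ in place of $\theta$. Before $t_0$ and after $t_\infty$ use independent Brownian increments. Take all these pieces independent. Each of $B$ and $W$ is then assembled from independent Brownian pieces, and so has the same distribution under $Q$ as under $P$.

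Let $Z_j$ be the state at time $t_j$ obtained by composing the maps $\Psi$. The distribution of $Z_0$ is that of $z_{t_0}$ under $P$, whatever $\epsilon$ may be. The maps $\Phi_{\pm\theta}$ are mutually inverse and Lipschitz, and they move points a bounded distance. Two applications of \eqref{eq:move} therefore give
\[
\E_Q|Z_{2i+2}-Z_{2i}|\le C\sqrt\epsilon\,4^{-i}(1+\E_Q|Z_{2i}|).
\]
Since $\prod_i(1+C4^{-i})<\infty$, it follows that $\sup_i\E_Q|Z_{2i}|\le C$. Hence
\begin{equation}\label{eq:trips}
\sup_i\E_Q|Z_{2i}-Z_0|\le C\sqrt\epsilon,\qquad \E_Q|Z_{2i+1}-\Phi_\theta(Z_{2i})|\to0 .
\end{equation}

\medskip\noindent\emph{Step 4: use of simultaneous existence.}
Let $V=V(B)$ be the strong solution of \eqref{eq:input}. Under $Q$ it has distribution $\mu$, so $(W,V)\in\mathcal W\times\mathcal U$ almost surely. We claim that for every $j$, almost surely under $Q$,
\begin{equation}\label{eq:match}
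Z_j=\bigl(t_j,\ V_{t_j},\ \rho_{t_j}(W,V)\bigr).
\end{equation}
Under $P$ this follows from (a) by conditioning on $B$. Under $Q$, let $B'$ agree with $B$ up to $t_j$ and continue with fresh independent Brownian increments. Only finitely many blocks precede $t_j$, and after $t_j$ the increments of $B'$ and $W$ are independent of each other and of the past. So the distribution of $(B',W)$ is absolutely continuous with respect to $P$, and \eqref{eq:match} holds for $(B',W)$. Now replace $B'$ by $B$. The left side is unchanged. The paths $V(B')$ and $V(B)$ almost surely belong to $\mathcal U$ and agree on $[0,t_j]$, so by (b) the right side is unchanged too. This proves the claim.

By \eqref{eq:match} and (c), $Z_j$ converges almost surely, so $Z_{2i+1}-Z_{2i}\to0$. Let $F(z)=|\Phi_\theta(z)-z|$, which is bounded and Lipschitz. The second part of \eqref{eq:trips} shows that $\E_QF(Z_{2i})\to0$, and the first then gives
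\[
\E_PF(z_{t_0})=\E_QF(Z_0)\le C\sqrt\epsilon .
\]
Letting $\epsilon\to0$ yields $\Phi_\theta(z_{t_0})-z_{t_0}=0$ almost surely under $P$. Dividing by $\theta$ and letting $\theta\to0$ along a sequence yields $v(z_{t_0})=0$.

A regular diffusion with uniformly positive definite variance matrix charges every non-empty open set at every positive time \cite{sv}. Apply this to $(V,R)$ in the first case of the theorem, and to $V$ in the second. By continuity $(D_u\gamma_q)s_p=0$ at all times in $[0,1]$ and all states, for every $p$ and $q$. Since the columns $s_p$ span the input space, $D_u\gamma=0$.
\end{proof}

\section{Identifying the Probability of Causation}\label{sec:ident}

\subsection{Monotone mechanisms}

Call the mechanism \emph{monotone on average} if $m_0\le m_1$ in each coordinate, $g$ is non-decreasing in the trajectory, and $b^i(t,m)$ is non-decreasing in $m^j$ for all $j\ne i$. These conditions involve only known quantities. They hold for every $\phi$ in \S\ref{sec:ex}, so by themselves they do not imply individual monotonicity.

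\begin{theorem}\label{thm:mono}
Under Assumption E, the $i$th row $\sigma^i$ of $\sigma$ depends only on $(t,m^i)$. In particular so does the observable variance $a_{ii}$. If also the mechanism is monotone on average, then $Y(0)\le Y(1)$ almost surely, and
\[
\pc=1-\frac1\rr .
\]
\end{theorem}

\begin{proof}
The response $M^i(u)$ solves \eqref{eq:resp}, with $\beta$ and $\gamma$ equal to $b^i$ and $\sigma^i$ evaluated at $u$ with its $i$th coordinate replaced by $r$. Here $\gamma\gamma^\top=a_{ii}$ is bounded away from $0$. Theorem~\ref{thm:rigid}, with $V$ a copy of $M(0)$, gives the first assertion.

The rest is a standard comparison argument \cite{gm}. Let $\Delta=M(0)-M(1)$, let $\Delta_+$ be its coordinatewise positive part, and let $K$ be a Lipschitz constant for $b$ and $\sigma$. When $\Delta^i>0$,
\[
b^i\{t,M(0)\}\le b^i\{t,M(0)\vee M(1)\}\le b^i\{t,M(1)\}+K|\Delta_+|,
\]
and, by the first assertion, $|\sigma^i\{t,M(0)\}-\sigma^i\{t,M(1)\}|\le K\Delta^i_+$. It\^o's formula for $|\Delta_+|^2$, which vanishes at time $0$, gives
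\[
\E|(\Delta_t)_+|^2\le C\int_0^t\E|(\Delta_s)_+|^2\,ds .
\]
By Gronwall's inequality and continuity, $M(0)\le M(1)$ throughout. Thus $Y(0)\le Y(1)$, and $\Pr\{Y(0)=0,Y(1)=1\}=p_1-p_0$.
\end{proof}

In \S\ref{sec:ex} only $\phi=0$ survives, and $\pc=0.60$. The theorem allows any number of mediators and any feedback among them that respects the sign conditions.

\subsection{Arbitrary mechanisms}

For a continuous path $S$ with $S_0=0$, let $\mathcal M_x(S)$ be the unique solution of the ordinary integral equation
\begin{equation}\label{eq:ode}
M_t=m_x+\int_0^tb(s,M_s)\,ds+S_t .
\end{equation}

\begin{theorem}\label{thm:add}
Assumption E$^*$ holds if and only if $\sigma(t,m)$ does not depend on $m$. Consequently, for given data $(b,a)$:
\begin{enumerate}
\item[(i)] If $a$ depends on $m$, no model that agrees with the data satisfies E$^*$.
\item[(ii)] Otherwise such models exist, and in every one of them
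\[
M(0)=\mathcal M_0(S),\qquad M(1)=\mathcal M_1(S),
\]
for a single centred Gaussian process $S$ with independent increments and variance $\int_0^ta(s)\,ds$. The joint distribution of $M(0)$ and $M(1)$ is thus identified, and
\begin{equation}\label{eq:pc}
\pc=\frac1{p_1}\Pr\bigl[g\{\mathcal M_0(S)\}=0,\ g\{\mathcal M_1(S)\}=1\bigr].
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The response $N(u)$ solves \eqref{eq:resp} with $\gamma(t,u,r)=\sigma(t,u)$. So E$^*$ and Theorem~\ref{thm:rigid} imply $\sigma=\sigma(t)$. Conversely, if $\sigma=\sigma(t)$, fix a continuous version of $S_t=\int_0^t\sigma(s)\,dW_s$. Then $\int_0^tb(s,u_s)\,ds+S_t$ satisfies (a)--(c) for all continuous $u$.

Part (i) follows at once. In (ii) the choice $\sigma=a^{1/2}$ gives a model, and in any model with $\sigma=\sigma(t)$ equation \eqref{eq:model} reduces to \eqref{eq:ode}.
\end{proof}

When some of the mediators are forced along given paths, the others solve an ordinary integral equation driven by the same $S$. So E$^*$ implies E, and the joint distribution of all these responses is identified as well.

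Formula \eqref{eq:pc} applies when the mediators are observed in the experiments only. If Ann's own trajectory is observed, we can compute
\[
S_t=M_t-m_1-\int_0^tb(s,M_s)\,ds,
\]
and from it $Y(0)=g\{\mathcal M_0(S)\}$. Her probability of causation is then $0$ or $1$. In effect the residual path $S$ is a covariate unaffected by exposure, although it is measured afterwards.

Assumption E$^*$ refers to a scale of measurement, and data that refute it for $M$ may allow it for a transform of $M$. The answer cannot depend on this choice. Suppose two models with the same data are regular and satisfy E$^*$ on the scales $\psi_1(M)$ and $\psi_2(M)$, for smooth diffeomorphisms $\psi_1,\psi_2$ of $\R^d$. Let $a_1(t)$ and $a_2(t)$ be the variance matrices on these scales. Then $\psi=\psi_2\circ\psi_1^{-1}$ satisfies $D\psi\,a_1(0)\,D\psi^{\top}=a_2(0)$ everywhere. It is therefore an isometry between two Euclidean metrics, and so is affine. Affine maps preserve additive noise, so by Theorem~\ref{thm:add} the two models give the same joint distribution.

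Finally, suppose the outcome involves a further chance step. Let its potential responses be jointly measurable and independent of $(X,W)$, with risk $\pi_x(m)$ under exposure $x$ and trajectory $m$. Write $\Pi_x=\pi_x\{\mathcal M_x(S)\}$. Under E$^*$, the Fr\'echet bounds given $S$ yield the covariate bounds of \cite[\S3.2]{dmm}:
\[
\E(\Pi_1-\Pi_0)_+\ \le\ p_1\,\pc\ \le\ \E\min\{\Pi_1,\,1-\Pi_0\}.
\]
With $U$ uniform on $[0,1]$, the responses $1\{U\le\pi_x(m)\}$ attain the lower bound. Replacing $U$ by $1-U$ when $x=0$ attains the upper bound. All the remaining uncertainty thus belongs to the last step.

\subsection{Example}

Let $d=1$, $b=0$, $a=1$, $m_0=-\frac12$, $m_1=\frac12$ and $Y=1\{|M_1|<\frac12\}$. Then $p_0=p_1\approx0.34$, so the trial shows no effect and \eqref{eq:simple} gives $0\le\pc\le1$. Under E$^*$, $Y(0)=1$ requires $0<S_1<1$, while $Y(1)=1$ requires $-1<S_1<0$. Hence $\pc=1$, even if Ann's mediator is not observed. This exceeds the ceiling $1-p_0$ for lower bounds from binary chains.

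\section{Long Finite Chains}\label{sec:chain}

One may suspect that these results are artefacts of smoothness or of null sets. We therefore give a counterpart for a chain of $n\ge2$ steps, in which the dependence among the potential responses at each step is unrestricted and direct effects are allowed. Let $M_0(x)=m_x$ and
\[
M_{j+1}(x)=M_j(x)+F_j\{x,M_j(x)\},\qquad F_j(x,m)=\frac{b_j(x,m)}n+\frac{\varepsilon_j(x,m)}{\sqrt n}.
\]
The known functions $b_j$ are bounded by $K$ and are $K$-Lipschitz in $m\in\R^d$. The jointly measurable random functions $\varepsilon_0,\dots,\varepsilon_{n-1}$ are independent of each other and of $X$, and each value $\varepsilon_j(x,m)$ is standard normal. The outcome is $Y(x)=1\{M^1_n(x)>c\}$.

For a sequence $u$ of settings $u_j=(x_j,m_j)$, the clamp response is $N(u)=\sum_jF_j(u_j)$. Its existence is now automatic, and we measure instead how far it can be moved within one individual:
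\[
H=\sup_{\mathcal A}\ \E\max_{u,u'\in\mathcal A}|N(u)-N(u')|,
\]
where $\mathcal A$ ranges over finite sets of sequences. Additive noise gives $H\le2K$.

The residuals $e_j=\varepsilon_j\{1,M_j(1)\}$ of an exposed individual can be computed from her trajectory, and are independent and standard normal. Reconstruct her unexposed trajectory and outcome by
\[
\hat M_0=m_0,\qquad \hat M_{j+1}=\hat M_j+\frac{b_j(0,\hat M_j)}n+\frac{e_j}{\sqrt n},\qquad \hat Y=1\{\hat M^1_n>c\}.
\]
The quantity $\widehat\pc=\Pr\{\hat Y=0\mid Y(1)=1\}$ is determined by the data.

\begin{theorem}\label{thm:chain}
Let $\omega=(1+H)(\log n)^{3/2}/\sqrt n$. For each $0<\lambda<1/2$ there is a constant $C=C(\lambda,K,d)$ such that
\[
p_1\,|\pc-\widehat\pc|\ \le\ \Pr\{Y(0)\ne\hat Y\}\ \le\ C\omega^\lambda .
\]
The statement is false for every $\lambda>1/2$.
\end{theorem}

\begin{proof}
The first inequality is immediate. For the second assume $H<\infty$, fix a coordinate $i$, and let $\nu_j=\sup\E|\varepsilon^i_j(u_j)-\varepsilon^i_j(u'_j)|$, over all pairs of settings. Choose one pair for each $j$ and take $\mathcal A=\prod_j\{u_j,u'_j\}$. The range of $N^i$ over $\mathcal A$ is $\sum_j|F^i_j(u_j)-F^i_j(u'_j)|$. Hence
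\begin{equation}\label{eq:budget}
\sum_j\nu_j\le(H+2K)\sqrt n .
\end{equation}

Any difference $D=\varepsilon^i_j(u_j)-\varepsilon^i_j(u'_j)$ has mean $0$ and satisfies $\Pr(|D|>y)\le4e^{-y^2/8}$. Put $\ell=4\sqrt{\log n}$. Splitting at $|D|=\ell$, and using the Cauchy--Schwarz inequality above that level, we find for $|\tau|\le1/\ell$ that
\[
\E e^{\tau D}\le1+\tau^2\E\bigl(D^2e^{|D|/\ell}\bigr)\le\exp\{C\tau^2(\ell\nu_j+1/n)\}.
\]
By independence of the steps, this bound applies conditionally on the past to each summand of the martingale
\[
\Gamma^i_k=n^{-1/2}\sum_{j<k}\bigl[\varepsilon^i_j\{0,M_j(0)\}-e^i_j\bigr].
\]
With \eqref{eq:budget} it gives $\E\exp(\theta\Gamma^i_n)\le\exp(C\theta^2\omega/\log n)$ for $|\theta|\le\sqrt n/\ell$. Since $\omega\ge(\log n)^{3/2}/\sqrt n$, we may take $\theta=\pm c_0(\log n)/\sqrt\omega$ for a small absolute constant $c_0$. Doob's inequality then gives, for a sufficiently large $C'$,
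\[
\Pr\bigl(\max_k|\Gamma^i_k|>C'\sqrt\omega\bigr)\le2/n .
\]
Gronwall's inequality gives $|M_n(0)-\hat M_n|\le e^K\max_k|\Gamma_k|$. So, outside an event of probability $2d/n$, $Y(0)\ne\hat Y$ requires $|\hat M^1_n-c|\le C\sqrt\omega$.

The distribution of $\hat M$ has a density $\Lambda$ relative to that of the driftless Gaussian chain, under which $\E\Lambda^q\le\exp(q^2K^2/2)$ for $q\ge1$. H\"older's inequality with $1-1/q=2\lambda$ gives $\Pr(|\hat M^1_n-c|\le y)\le Cy^{2\lambda}$. As $1/n\le C\omega^\lambda$, the bound follows.

For the last assertion take $d=1$, $b_j=0$ and $m_0=m_1=c=0$, so that $\widehat\pc=0$ and $p_1=1/2$. Let $\varepsilon_j(1,m)=e_j$ for all $j$. Let $\varepsilon_j(0,m)$ equal $-e_j$ for $j<k$ and $e_j$ otherwise. Then $H\le2k/\sqrt n$, and $M_n(0)$ and $M_n(1)$ are jointly normal with correlation $1-2k/n$. Thus
\[
\pc=\frac1\pi\arccos(1-2k/n)\ \ge\ \frac2\pi\sqrt{k/n}.
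\]
For $k=\lceil\sqrt n\,\rceil$ this is at least $(2/\pi)n^{-1/4}$, while $\omega=O\{(\log n)^{3/2}n^{-1/2}\}$.
\end{proof}

So, with $p_1$ bounded away from $0$, a fixed bound on $H$ confines $\pc$ to an interval of width at most $n^{-1/4+o(1)}$. To keep $\pc$ a fixed distance from $\widehat\pc$ one must take $H$ of order $\sqrt n$ or more, up to logarithms. That is, one must believe that a suitable clamp would move an individual's response by about $\sqrt n$ standard deviations, although no clamp moves the population mean by more than $2K$.

\section{Discussion}\label{sec:disc}

We have shown that, for diffusing mediators, the simultaneous existence of potential responses has testable implications. It also yields monotonicity and additive noise, which are ordinarily introduced as separate assumptions. Anyone who takes an individual's response function literally obtains a single value for $\pc$ in the settings of Theorems~\ref{thm:mono} and~\ref{thm:add}. A sceptic may instead conclude that this way of speaking assumes more than it appears to. Passing the variance tests does not verify E or E$^*$, as \S\ref{sec:ex} shows. If responses are defined only one path at a time, the wide interval of that example stands.

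The other assumptions also matter. For a scalar Brownian motion $W$, the responses $W\{\int_0^t\gamma(u_s)^2ds\}$ exist for all continuous $u$ at once, and each has the distribution of $\int_0^t\gamma(u_s)\,dW_s$. They escape Theorem~\ref{thm:rigid} because past inputs act through a hidden clock, so that mediation by the present state is not complete. Jumps escape as well. A counting response can be built from a planar Poisson process by accepting the points in a bounded set that depends on the current input, and it exists for all inputs however those sets overlap. Potential responses for point processes are developed in \cite{rsr}.

Two problems are left open: removing the smoothness conditions from Theorem~\ref{thm:rigid}, and finding sharp bounds for mediators that both diffuse and jump.

\end{document}
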